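\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propos}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Nearly additive oracle complexity for separable saddle-point problems with $n$ coupling variables and at least $n$ smooth strongly concave blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem $\min_x\max_y\sum_{i=1}^m S_i(x,y_i)$ on compact convex sets, where $x\in\R^n$ and the blocks $y_i$ have arbitrary dimensions. Each $S_i$ is convex in $x$ with bounded subgradients, and is smooth and strongly concave in $y_i$ with condition number at most $\kappa$. The dependence on $x$ may be nonlinear and nonsmooth. We construct a randomized method whose output always has duality gap at most $\eps$. In expectation and up to logarithmic factors, it computes $n+\sqrt{\kappa(1+n/m)}$ values and $y$-gradients and $1+n/m$ subgradients in $x$, on average over the blocks. The best earlier bounds known to us are $n+\sqrt{n\kappa}$ and $n$. For $m\ge n$ the first count becomes $n+\sqrt\kappa$. If also $\kappa\ge\max\{4,n^2\}$ and $\eps$ is small enough, it is within a factor $O(\ln 2n)$ of a lower bound that holds for all randomized methods, even when the blocks are not coupled at all. Unequal condition numbers are treated as well. For a single block the known bound is recovered but not improved.
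\end{abstract}

\section{Introduction}

Many large optimization problems consist of subproblems that interact only through a few common variables. This happens in resource allocation, where the common variables are the prices of the resources. It also happens in robust training of a model with few parameters, where every data point is perturbed separately \cite{Sinha}. In the convex case such problems take the form
\begin{equation}\label{problem}
\min_{x\in Q_x}\ \max_{y\in Q_1\times\dots\times Q_m}\Big\{S(x,y):=\sum_{i=1}^m S_i(x,y_i)\Big\},\qquad Q_x\subset\R^n .
\end{equation}
We suppose that $S_i$ is convex in $x$, and smooth and strongly concave in $y_i$ with condition number at most $\kappa$. The dimension $n$ is small, while the dimensions of the blocks $y_i$ are unrestricted. If the optimal $x$ were known, an accelerated method would find each $y_i$ with $\widetilde O(\sqrt\kappa)$ gradients. (The notation $\widetilde O$ hides logarithmic factors.) The question of this paper is how much more has to be paid because $x$ is unknown.

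Saddle-point problems with one low-dimensional group of variables were studied by Gladin, Kuruzov, Pasechnyuk, Stonyakin, Alkousa and Gasnikov \cite{Gladin}. Their first approach runs a cutting-plane method in $x$ and obtains each cut from an accelerated method in $y$. It uses $\widetilde O(n\sqrt\kappa)$ gradients in $y$. Similar nested schemes for problems with few functional constraints were given in \cite{Xu,Usmanova}. The paper \cite{Gladin} also singles out the separable case \eqref{problem} with scalar blocks, which are solved by bisection. In all these schemes every subproblem is solved again for every cut.

Fomin and Gasnikov \cite{FG} showed that accurate inner solutions are unnecessary, and reduced the number of gradients in $y$ to $\widetilde O(n+\sqrt{n\kappa})$. They note that the separate lower bounds for the two groups of variables give only $n+\sqrt\kappa$, and they leave this gap open. Gradient bounds that do not involve $n$ are available under other assumptions. The second approach of \cite{Gladin} and Section~4 of \cite{FG} require strong convexity in $x$, and their bounds grow polynomially with a Lipschitz constant of the coupling. The method of Zhang and Lan \cite{ZhangLan} applies to Lagrangians, which are linear in $x$, and uses the gradients of all $n$ constraints at each step. Decomposable structure was exploited in a cutting-plane method by Dong et al.\ \cite{Dong}. There the gain comes from terms that depend on few coordinates, whereas every term of \eqref{problem} may depend on all of $x$.

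We prove that, up to logarithms, the term $\sqrt{n\kappa}$ can be divided by $\sqrt{\min\{m,n\}}$ for problem \eqref{problem}. In particular, the additive bound $\widetilde O(n+\sqrt\kappa)$ holds as soon as there are as many blocks as coupling variables. No smoothness or strong convexity in $x$ is needed, and $\nabla_yS$ need not be Lipschitz in $x$. Table~\ref{table} compares the bounds. A gradient of the whole function $S$ is counted there as one call to each block.

\begin{table}[ht]
\centering
\caption{Total number of block oracle calls for problem \eqref{problem}, divided by $m$. Logarithmic factors are omitted, and our bounds hold in expectation.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & values and gradients in $y$ & subgradients in $x$\\ \hline
Nested method \cite{Gladin} & $n\sqrt\kappa$ & $n$\\ \hline
Certificate transport \cite{FG} & $n+\sqrt{n\kappa}$ & $n$\\ \hline
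Theorem~\ref{th:main}, $m\le n$ & $n+\sqrt{n\kappa/m}$ & $n/m$\\ \hline
Theorem~\ref{th:main}, $m\ge n$ & $n+\sqrt{\kappa}$ & $1$\\ \hline
Lower bound, Theorem~\ref{th:lower} & $\sqrt\kappa$ & ---\\ \hline
\end{tabular}
\end{table}

The idea is as follows. An accelerated method has to be restarted when $x$ changes. The progress lost in a restart is proportional to the difference between a target level and the value at the starting point. We divide this difference among the blocks by giving each block its own level, and we run one block at a time. A block that passes its level produces a cut, and the loss is only that block's share.

The difficulty is that a run of one block may move it away from the solution. Progress is guaranteed only for the sum over all blocks, taken with equal weights at the same $x$. The weight of a run is proportional to its length $\ell$, and the lengths are different and unknown in advance. We therefore keep a run with probability proportional to $1/\ell$, which makes the expected weights equal. This can be done without knowing $\ell$: one draws a random limit on the number of steps and discards the runs that exceed it. The discarded work costs only a logarithmic factor.

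Several ingredients are known. From \cite{FG} we take the idea of carrying the prox-center of an accelerated method from one $x$ to the next, and the way of controlling the volume of the localizer when the level changes. Level sets of cutting-plane models go back to \cite{LNN}, and separate models of the subproblems to \cite{BL}. The inner iteration is the method of similar triangles \cite{Tseng,GN}. Budgets spread over all scales and random truncation are familiar from \cite{LSZ,RG}. What is new is their use to equalize the weights of the blocks, and the resulting complexity.

Section~\ref{sec:main} states the upper bounds and describes the method. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} lists what remains open. The proofs of the lemmas and of Theorems~\ref{th:hetero} and~\ref{th:lower} are in the appendix.

\section{Main results}\label{sec:main}

\subsection{Problem statement and complexity bounds}

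All norms are Euclidean.

\begin{assumption}\label{ass}
The set $Q_x\subset\R^n$ is convex and compact and has nonempty interior. The sets $Q_i$ are nonempty, convex and compact. Each term of \eqref{problem} has the form $S_i(x,y_i)=F_i(x,y_i)-h_i(y_i)$ with continuous $F_i$ and $h_i$, and the following conditions hold with known constants.
\begin{enumerate}
\item The function $F_i(x,\cdot)$ is concave and has an $L_i$-Lipschitz gradient. The function $h_i$ is convex and prox-friendly: the sum of $h_i$ and a function $\langle c,y\rangle+c'\|y\|^2$, $c'>0$, can be minimized explicitly on $Q_i$. The case $h_i=0$ is allowed.
\item The function $S_i(x,\cdot)$ is $\mu_i$-strongly concave, $\mu_i>0$. We put $\kappa_i=\max\{1,L_i/\mu_i\}$ and $\kappa=\max_i\kappa_i$.
\item The function $F_i(\cdot,y_i)$ is convex. The values and the available subgradients satisfy
\[
|S_i(x,y_i)|\le B_i,\qquad |\langle\nabla_xF_i(x,y_i),x'-x\rangle|\le B_i\qquad(x,x'\in Q_x,\ y_i\in Q_i).
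\]
We put $B=\sum_iB_i$.
\end{enumerate}
\end{assumption}

A convex term $r(x)$ with bounded subgradients can be included in $F_1$. A \emph{$y$-call} at $(i,x,y_i)$ returns $S_i(x,y_i)$ and $\nabla_yF_i(x,y_i)$. An \emph{$x$-call} returns $\nabla_xF_i(x,y_i)$. We count oracle calls only; the auxiliary computations are discussed in Remark~\ref{rem:centers}. Let
\[
g(x)=\max_yS(x,y),\qquad \psi(y)=\min_xS(x,y).
\]

\begin{definition}
A feasible pair $(x,y)$ is an \emph{$\eps$-solution} of \eqref{problem} if $g(x)-\psi(y)\le\eps$.
\end{definition}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, let $0<\eps\le B$, and put $q=\min\{m,n\}$. There is a randomized method that stops with probability one and whose output is always an $\eps$-solution of \eqref{problem}. In expectation it makes
\[
O\left(m\Big(n+\sqrt{\kappa\big(1+\tfrac nm\big)}\Big)\ln(2q)\,\ln\frac{2nB}{\eps}\right)\ \text{$y$-calls}
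\quad\text{and}\quad
O\left((m+n)\ln\frac{2nB}{\eps}\right)\ \text{$x$-calls}.
\]
\end{theorem}

All constants hidden in $O(\cdot)$ are absolute. The number of prox computations does not exceed the number of $y$-calls. The next theorem takes the individual condition numbers into account.

\begin{theorem}\label{th:hetero}
Let Assumption~\ref{ass} hold, let $0<\eps\le B$, and put $\nu=n+\lceil\log_2m\rceil$. There is a randomized method that stops with probability one, always outputs an $\eps$-solution, and makes in expectation
\[
O\left(\Big(m\nu+\sum_{i=1}^m\sqrt{\kappa_i}+\Big(\nu\sum_{i=1}^m\kappa_i\Big)^{1/2}\Big)\ln(2\nu)\,\ln\frac{2\nu B}{\eps}\right)
\]
$y$-calls and $O\big((m+\nu)\ln(2\nu B/\eps)\big)$ $x$-calls.
\end{theorem}

Note that $(\nu\sum_i\kappa_i)^{1/2}\le\sum_i\sqrt{\kappa_i}+\nu\sqrt\kappa$. Thus, up to logarithms and the term $m\nu$, the coupled problem costs no more than solving each block once and the hardest block $\nu$ more times.

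\begin{remark}
If $S$ is also strongly convex in $x$, a small gap gives small distances to the saddle point, which is the criterion of \cite{Gladin}. If the blocks are merely concave, one can subtract $\eps\|y-y^0\|^2/(2R^2)$ from $S$, where $y^0$ is feasible and $R$ is the diameter of $\prod_iQ_i$. An $\eps/2$-solution of the new problem is an $\eps$-solution of the old one, and Theorem~\ref{th:main} applies with $\kappa=\max\{1,R^2\max_iL_i/\eps\}$.
\end{remark}

From now on we rescale each $y_i$ so that $\mu_i=1$ and $L_i\le\kappa_i$. Then $\psi$ is $1$-strongly concave. Let $y^*$ be its maximizer and $S_*=\psi(y^*)$. For all feasible $x$ and $y$,
\begin{equation}\label{star}
S(x,y^*)\ge S_*,\qquad \tfrac12\|y-y^*\|^2\le S_*-\psi(y).
\end{equation}
We write $d=n+m$.

\subsection{Cutting planes with a separate model for each block}

Given $x\in Q_x$ and $u\in Q_i$, the affine function
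\[
l(x')=S_i(x,u)+\langle\nabla_xF_i(x,u),x'-x\rangle
\]
is called a \emph{cut} of block $i$ with \emph{witness} $u$. On $Q_x$ it satisfies $l\le S_i(\cdot,u)$ and $|l|\le2B_i$. The method stores a nonempty list of cuts for each block, together with their witnesses. Let $M_i$ be the maximum of the cuts of block $i$, and put
\[
M_*=\min_{x\in Q_x}\sum_iM_i(x),\qquad
P(\tau)=\Big\{(x,t)\in Q_x\times\R^m:\ t_i\ge M_i(x)\ \text{for all } i,\ \ \sum_it_i\le\tau\Big\}.
\]
For $\tau>M_*$ the \emph{localizer} $P(\tau)$ is a convex body in $\R^d$. Put $V=B^m\vol(Q_x)/m!$.

\begin{lemma}\label{lem:model}
\leavevmode
\begin{enumerate}
\item[(a)] Without further oracle calls one can form a feasible point $v$ with $\psi(v)\ge M_*$. In particular, $-2B\le M_*\le S_*\le B$.
\item[(b)] If $M_*<\tau\le\tau'$, then $\vol P(\tau')\le\big(\frac{\tau'-M_*}{\tau-M_*}\big)^d\vol P(\tau)$.
\item[(c)] If $0<\delta\le8B$ and $M_*+\delta/2\le\tau\le9B$, then $\big(\frac{\delta}{10B}\big)^dV\le\vol P(\tau)\le11^dV$.
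\item[(d)] Let $\tau>M_*$, let $(x,t)$ be the center of gravity of $P(\tau)$, and let $S_i(x,u)>t_i$. Adding the cut at $x$ with witness $u$ multiplies $\vol P(\tau)$ by at most $1-1/e$.
\end{enumerate}
\end{lemma}

\subsection{Accelerated runs with a threshold}

The following procedure looks for a witness as in Lemma~\ref{lem:model}(d). It starts from two different points: a point $v_i$ that already has a large value, and a prox-center $z_i$. The point $v_i$ receives a positive initial weight $A_i$.

\begin{alg}[a run of block $i$]\label{alg:run}
The input is $x\in Q_x$, points $v_i,z_i\in Q_i$, a threshold $t_i\ge S_i(x,v_i)$, a number $A_i>0$ and an integer $k_i\ge\sqrt{\kappa_iA_i}/m$. Put $a_i=A_i/(mk_i)$, $u^0=v_i$ and $z^0=z_i$. For $j=1,\dots,mk_i$ compute
\begin{align*}
\theta_j&=a_i/(A_i+ja_i),\qquad w^j=(1-\theta_j)u^{j-1}+\theta_jz^{j-1},\\
z^j&=\argmax_{y\in Q_i}\Big\{a_i\langle\nabla_yF_i(x,w^j),y\rangle-a_ih_i(y)-\tfrac12\|y-z^{j-1}\|^2\Big\},\\
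u^j&=(1-\theta_j)u^{j-1}+\theta_jz^j .
\end{align*}
Stop at the first $j$ with $S_i(x,u^j)>t_i$. In this case the run has \emph{length} $\ell_i=j-1$ and witness $u^j$. If there is no such $j$, the run has length $\ell_i=mk_i$ and no witness. In both cases its \emph{endpoint} is $z^{\ell_i}$.
\end{alg}

A step takes two $y$-calls and one prox computation. The run is determined by its input, but we often execute only its beginning. Whether $\ell_i<k_i$ is known after at most $k_i$ steps. For $H>0$, whether $\ell_i\le H$ is known after at most $\min\{mk_i,H+1\}$ steps. If the answer is positive in either case, the whole run has been computed.

\begin{lemma}\label{lem:run}
Let $s_i=t_i-S_i(x,v_i)$. For $0\le j\le\ell_i$ and all $y\in Q_i$,
\begin{equation}\label{run}
\tfrac12\|y-z^0\|^2-\tfrac12\|y-z^j\|^2\ \ge\ ja_i\big(S_i(x,y)-t_i\big)-A_is_i .
\end{equation}
\end{lemma}

The term $A_is_i$ is the loss from a restart. It involves the slack $s_i$ of this block only.

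\subsection{The general algorithm}

The method works in stages. A stage receives a lower bound $b\le M_*$ and a step $\delta>0$, and tries to raise $M_*$ to $b+\delta/2$. Put
\[
\delta_0=\frac{\eps}{17m^2d}.
\]

\begin{alg}[a stage with parameters $b,\delta$]\label{alg:stage}
\leavevmode
\begin{enumerate}
\item Form $v$ as in Lemma~\ref{lem:model}(a) and put $z=v$. The point $v$ stays fixed during the stage.
\item\label{st:check} If $M_*\ge b+\delta/2$, return \textsc{up}. Otherwise, if $d$ cuts have been added in this stage, return \textsc{same}.
\item\label{st:center} Let $(x,t)$ be the center of gravity of $P(b+\delta)$. Compute $s_i=t_i-S_i(x,v_i)$ for all $i$. If some $s_i$ is negative, go to step~\ref{st:cut} with the witness $v_i$.
\item\label{st:screen} For all $i$ put
\begin{equation}\label{param}
p_i=\frac{s_i}{2\delta}+\frac1m\Big(1-\sum_{j=1}^m\frac{s_j}{2\delta}\Big),\qquad
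A_i=\frac1{2dp_i},\qquad k_i=\Big\lceil\frac{\sqrt{\kappa_iA_i}}m\Big\rceil .
\end{equation}
Test for each block whether its run has length $\ell_i<k_i$. If this holds for some block, go to step~\ref{st:cut} with the witness of its run. These tests do not change $z$.
\item\label{st:stop} If $\delta\le\delta_0$, terminate the whole method with output $(x,v)$.
\item\label{st:trial} If $128dm$ trials have been made in this stage, return \textsc{down}. Otherwise make a \emph{trial}: draw a block $i$ with probability $p_i$ and, independently, a uniform $U\in(0,1]$. Test whether the run of block $i$ has length $\ell_i\le k_i/U$. If not, discard the run and repeat this step.
\item\label{st:accept} Replace $z_i$ by the endpoint of the run. If the run has a witness, go to step~\ref{st:cut}. Otherwise test whether the run from the new $z_i$ has length less than $k_i$. If so, go to step~\ref{st:cut} with its witness, without changing $z_i$ again. If not, go to step~\ref{st:trial}.
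\item\label{st:cut} Add the cut at $x$ with the witness just found, and go to step~\ref{st:check}.
\end{enumerate}
\end{alg}

At step~\ref{st:screen} we have $s_i\ge0$ and $\sum_is_i\le b+\delta-\psi(v)\le\delta$. Hence $p$ is a probability vector with $p_i\ge s_i/(2\delta)$ and $p_i\ge1/(2m)$, and
\begin{equation}\label{basic}
\sum_is_i\le\delta,\qquad A_is_i\le\frac\delta d,\qquad A_i\le\frac md .
\end{equation}

\begin{alg}[the method]\label{alg:main}
Create one cut for each block at an arbitrary feasible point. Put $b=-2B$ and $\delta=B$. Execute stages one after another, keeping all cuts. After \textsc{up}, replace $(b,\delta)$ by $(b+\delta/2,\,2\delta)$. After \textsc{down}, replace $\delta$ by $\delta/2$. After \textsc{same}, leave $b$ and $\delta$ unchanged.
\end{alg}

Since $M_*$ never decreases, the inequality $b\le M_*$ is preserved. The output is correct regardless of the random choices.

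\begin{lemma}\label{lem:stop}
A pair returned at step~\ref{st:stop} is an $\eps$-solution.
\end{lemma}

The next lemma is the main step of the analysis. It says that a stage rarely runs out of trials when the optimal value is well above its level.

\begin{lemma}\label{lem:key}
Suppose that $S_*-b\ge3\delta$ at the start of a stage. Then, conditionally on the past, the stage returns \textsc{down} with probability at most $1/16$.
\end{lemma}

Together with Lemma~\ref{lem:model}, this bounds the number of stages.

\begin{lemma}\label{lem:stages}
For $0<\eps\le B$, the expected number of stages of Algorithm~\ref{alg:main} is $O(\ln(2dB/\eps))$.
\end{lemma}

\subsection{Derivation of the complexity bounds}

We will merge blocks into groups, so it is convenient to let calls to different blocks have different prices.

\begin{propos}\label{prop}
Let Assumption~\ref{ass} hold and $0<\eps\le B$. Suppose that a call to block $i$ has price $c_i>0$. Put $c=\max_ic_i$, $K=\sum_ic_i^2\kappa_i$ and $\Lambda=\ln(2dB/\eps)$. In Algorithm~\ref{alg:main}, the expected total price of the $y$-calls is
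\[
O\big((dmc+\sqrt{dK})\ln(2m)\,\Lambda\big),
\]
and the expected total price of the $x$-calls is $O(dc\Lambda)$.
\end{propos}

\begin{proof}
The initial cuts take one call of each type per block. By Lemma~\ref{lem:stages}, it remains to bound the expected price of one stage conditionally on the past. A stage adds at most $d$ cuts, and each takes one $x$-call.

Steps~\ref{st:center} and~\ref{st:screen} are executed at most $d$ times. By \eqref{basic}, $k_i\le1+\sqrt{\kappa_i/(md)}$. By the Cauchy--Schwarz inequality, their total price is at most
\[
d\sum_ic_i(1+2k_i)\le3dmc+2\sqrt{d/m}\sum_ic_i\sqrt{\kappa_i}\le3dmc+2\sqrt{dK}.
\]
In a trial with block $i$, the expected number of steps is at most
\[
1+k_i\,\E\min\{m,1/U\}=1+k_i(1+\ln m).
\]
The additional test at step~\ref{st:accept} takes at most $k_i$ steps. So the expected price of a trial is at most $2(3+\ln m)\sum_ip_ic_ik_i$. By \eqref{param},
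\[
\sum_ip_ic_ik_i\le c+\frac1{m\sqrt{2d}}\sum_ic_i\sqrt{\kappa_ip_i}\le c+\frac{\sqrt K}{m\sqrt{2d}} .
\]
A stage has at most $128dm$ trials, which gives the claim.
\end{proof}

A group $G$ of blocks can be regarded as one block with the function $\sum_{i\in G}S_i$. After our rescaling it satisfies Assumption~\ref{ass} with $\kappa_G=\max_{i\in G}\kappa_i$ and $B_G=\sum_{i\in G}B_i$. One call to it consists of $c_G=|G|$ original calls.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Split the blocks into $q$ nonempty groups of size at most $\lceil m/q\rceil\le2m/q$, and apply Algorithm~\ref{alg:main} to the groups. Correctness follows from Lemma~\ref{lem:stop}, and termination from Lemma~\ref{lem:stages}. We use Proposition~\ref{prop} with $q$ in place of $m$. Here $d\le2n$, $c\le2m/q$ and $K\le4m^2\kappa/q$. Therefore
\[
dqc\le4mn,\qquad \sqrt{dK}\le m\sqrt{8\kappa n/q},\qquad dc\le 4mn/q .
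\]
It remains to note that $n/q\le1+n/m$.
\end{proof}

Theorem~\ref{th:hetero} follows in the same way from another choice of groups.

\begin{remark}\label{rem:centers}
In Theorem~\ref{th:main} the localizers have dimension at most $2n$, however large $m$ is. Centers of gravity are used only for simplicity. The proofs need three properties of volume: monotonicity, multiplication by the absolute value of the determinant under affine maps, and decrease by a constant factor under a central cut. The volume of the largest inscribed ellipsoid has the same properties, for cuts through the center of a nearly largest one \cite{TKE}. When $Q_x$ is a polytope, such a center can be found by a polynomial-time method \cite{KT}. This substitution changes only absolute constants, including the number $128$ at step~\ref{st:trial}.
\end{remark}

\section{A lower bound}\label{sec:lower}

The following bound does not use any coupling. It is a blockwise form of the classical lower bound for smooth strongly convex minimization \cite{Nesterov}, extended to randomized methods by the technique of Woodworth and Srebro \cite{WS}. We include a proof for completeness.

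\begin{theorem}\label{th:lower}
Let $n,m\ge1$, let $\kappa_1,\dots,\kappa_m\ge4$, and let $B/\eps\ge(16m\kappa^2)^3$. Consider a randomized method that queries feasible points and finds an $\eps$-solution with probability at least $2/3$ for every problem satisfying Assumption~\ref{ass} with these parameters, in all dimensions of the blocks. On some such problem its expected number of $y$-calls is at least
\[
\frac1{64}\sum_{i=1}^m\sqrt{\kappa_i}\,\ln\frac B\eps .
\]
The problem can be chosen so that $S$ does not depend on $x$.
\end{theorem}

Comparing this with Theorem~\ref{th:main} gives the following statement.

\begin{corollary}\label{cor}
Let $m\ge n$, $\kappa\ge\max\{4,n^2\}$ and $B/\eps\ge(16m\kappa^2)^3$. On problems satisfying Assumption~\ref{ass}, with unrestricted dimensions of the blocks, the optimal worst-case expected number of $y$-calls of a randomized method lies between
\[
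\Omega\Big(m\sqrt\kappa\,\ln\frac B\eps\Big)\qquad\text{and}\qquad O\Big(m\sqrt\kappa\,\ln(2n)\ln\frac B\eps\Big).
\]
\end{corollary}

\section{Conclusion}\label{sec:concl}

For separable problems satisfying Assumption~\ref{ass} with $m\ge n$, the dimension of the small variable and the conditioning of the large one contribute additively, up to logarithms. In expectation, $\widetilde O(n+\sqrt\kappa)$ $y$-calls and $\widetilde O(1)$ $x$-calls per block suffice on average. In the range of Corollary~\ref{cor}, a nonlinear and nonsmooth coupling through $n$ variables increases the worst-case number of $y$-calls by at most a factor $O(\ln 2n)$.

Three questions are not answered here. First, we do not know whether the bound is optimal for $m<n$. For $m=1$ it agrees up to logarithms with that of \cite{FG}, so the question posed there for nonseparable problems is not settled by this paper. Second, we do not claim that the term $mn$, which dominates when $m\ge n$ and $\kappa<n^2$, is optimal. Third, we do not know whether a deterministic method can attain the same bounds.

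\appendix

\section{Proof of Lemma~\ref{lem:model}}

(a) Let $l_{ij}$ be the cuts of block $i$ and $u_{ij}$ their witnesses. Apply the minimax theorem to the function $\sum_{i,j}\lambda_{ij}l_{ij}(x)$, where $x\in Q_x$ and each $(\lambda_{ij})_j$ is a probability vector. It gives weights with $\sum_{i,j}\lambda_{ij}l_{ij}\ge M_*$ on $Q_x$. Put $v_i=\sum_j\lambda_{ij}u_{ij}$. By concavity,
\[
S(x,v)\ge\sum_{i,j}\lambda_{ij}S_i(x,u_{ij})\ge\sum_{i,j}\lambda_{ij}l_{ij}(x)\ge M_*\qquad(x\in Q_x).
\]
The remaining inequalities follow from $|l_{ij}|\le2B_i$ and $|S|\le B$.

(b) Let $\bar x$ minimize $\sum_iM_i$. The homothety with center $(\bar x,M_1(\bar x),\dots,M_m(\bar x))$ and ratio $(\tau-M_*)/(\tau'-M_*)$ maps $P(\tau')$ into $P(\tau)$.

(c) Since $|M_i|\le2B_i$, we have
\begin{align*}
P(9B)&\subset Q_x\times\Big\{t:\ t_i\ge-2B_i,\ \sum_it_i\le9B\Big\},\\
P(3B)&\supset Q_x\times\Big\{t:\ t_i\ge2B_i,\ \sum_it_i\le3B\Big\}.
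\end{align*}
The sets on the right have volumes $11^mV$ and $V$. This proves the upper bound, and also the lower bound when $\tau\ge3B$. For $\tau<3B$ apply (b) with $\tau'=3B$, using $3B-M_*\le5B$ and $\tau-M_*\ge\delta/2$.

(d) The new localizer lies in a half-space that does not contain the center of gravity of the old one. By Gr\"unbaum's theorem \cite{Grunbaum}, such a half-space contains at most the fraction $1-1/e$ of the volume of a convex body. \qed

\section{Proof of Lemma~\ref{lem:run}}

Write $\varphi=S_i(x,\cdot)$, $a=a_i$ and $D_j=A_i+ja$. Fix a step $j$ and put
\[
\chi(y)=F_i(x,w^j)+\langle\nabla_yF_i(x,w^j),y-w^j\rangle-h_i(y).
\]
This function is concave and $\chi\ge\varphi$. We have $u^j-w^j=(a/D_j)(z^j-z^{j-1})$, and the choice of $k_i$ gives $\kappa_ia^2\le A_i\le D_j$. Smoothness of $F_i$ and concavity of $\chi$ therefore give
\[
D_j\varphi(u^j)\ge D_j\chi(u^j)-\tfrac12\|z^j-z^{j-1}\|^2
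\ge D_{j-1}\varphi(u^{j-1})+a\chi(z^j)-\tfrac12\|z^j-z^{j-1}\|^2 .
\]
The point $z^j$ maximizes the $1$-strongly concave function $a\chi-\frac12\|\cdot-z^{j-1}\|^2$ on $Q_i$. Hence, for $y\in Q_i$,
\[
a\chi(z^j)-\tfrac12\|z^j-z^{j-1}\|^2\ge a\varphi(y)-\tfrac12\|y-z^{j-1}\|^2+\tfrac12\|y-z^j\|^2 .
\]
Combining the two inequalities and summing over the first $j$ steps, we obtain
\[
(A_i+ja)\varphi(u^j)\ge A_i\varphi(v_i)+ja\,\varphi(y)-\tfrac12\|y-z^0\|^2+\tfrac12\|y-z^j\|^2 .
\]
For $j\le\ell_i$ we have $\varphi(u^j)\le t_i$, and \eqref{run} follows. \qed

\section{Proof of Lemma~\ref{lem:stop}}

A stage with $\delta\le\delta_0$ makes no trials, so $z=v$ at step~\ref{st:stop}. At that moment $\ell_i\ge k_i$ for all $i$. Fix $i$, let $y_i^+$ maximize $S_i(x,\cdot)$, and put
\[
\gamma_i=S_i(x,y_i^+)-S_i(x,v_i)\ge\tfrac12\|y_i^+-v_i\|^2 .
\]
Let $\alpha=k_ia_i=A_i/m$. By \eqref{basic}, $\alpha\le1$. Apply \eqref{run} with $j=k_i$ and $y=v_i+\frac\alpha2(y_i^+-v_i)$. The left-hand side is at most $\alpha^2\gamma_i/4$. By concavity, $S_i(x,y)-t_i\ge\alpha\gamma_i/2-s_i$. Thus
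\[
\frac{\alpha^2\gamma_i}4\ge\frac{\alpha^2\gamma_i}2-(\alpha+A_i)s_i,
\qquad\text{so}\qquad
\gamma_i\le\frac{8m^2s_i}{A_i}=16m^2dp_is_i\le16m^2ds_i .
\]
Summing over $i$ and using \eqref{basic}, we get
\[
g(x)=S(x,v)+\sum_i\gamma_i\le\sum_it_i+16m^2d\delta\le b+17m^2d\delta\le b+\eps .
\]
Finally, $\psi(v)\ge b$. \qed

\section{Proof of Lemma~\ref{lem:key}}

Put $\Delta=S_*-b$ and $\Phi=\frac12\|z-y^*\|^2$. At the start of the stage $z=v$, so $\Phi\le S_*-\psi(v)\le\Delta$ by \eqref{star}. During the stage $\Phi$ changes only when a run is accepted at step~\ref{st:accept}.

Condition on everything that precedes a given trial. Then $x$, $t$, $z$ and the parameters \eqref{param} are fixed. Hence the runs of all blocks are fixed too, although the method has not computed them. The tests at steps~\ref{st:screen} and~\ref{st:accept} ensure that
\[
k_i\le\ell_i\le mk_i\qquad\text{for all } i .
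\]
The probability that block $i$ is drawn and its run is accepted is therefore exactly $p_ik_i/\ell_i$.

Let $\Phi'$ be the value of $\Phi$ after the trial. Let $I=1$ if the trial accepts a run that has a witness, and $I=0$ otherwise. Suppose that the run of block $i$ is accepted, and apply \eqref{run} with $j=\ell_i$ and $y=y_i^*$. If the run has no witness, then $\ell_ia_i=A_i$, so the loss $A_is_i$ equals $\ell_ia_is_i$. If it has a witness, the loss is at most $\delta/d$ by \eqref{basic}. Since $s_i\ge0$, in both cases
\[
\Phi-\Phi'+\frac\delta d\,I\ \ge\ \ell_ia_i\big(S_i(x,y_i^*)-t_i-s_i\big).
\]
If the run is discarded, the left-hand side is zero.

The expressions in brackets may have either sign. However, their coefficients in the expectation are the same for all blocks:
\[
\frac{p_ik_i}{\ell_i}\cdot\ell_ia_i=\frac{p_iA_i}m=\frac1{2dm}.
\]
Using \eqref{star}, \eqref{basic} and $\sum_it_i\le b+\delta$, we obtain
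\[
\E\Big[\Phi-\Phi'+\frac\delta d\,I\ \Big|\ \text{past}\Big]
\ge\frac1{2dm}\Big(S(x,y^*)-\sum_it_i-\sum_is_i\Big)\ge\frac{\Delta-2\delta}{2dm}.
\]

Let $T\le128dm$ be the number of trials in the stage. Whether the $j$th trial takes place is determined before it is made. We may thus multiply the last inequality for the $j$th trial by the indicator of $\{T\ge j\}$, take expectations and sum over $j$. The decrements of $\Phi$ add up to at most $\Delta$. Every trial with $I=1$ adds a cut, so the indicators $I$ add up to at most $d$. Hence
\[
\frac{\Delta-2\delta}{2dm}\,\E T\le\Delta+\delta .
\]
For $\Delta\ge3\delta$ this gives $\E T\le8dm$. The outcome \textsc{down} requires $T=128dm$, and Markov's inequality completes the proof. \qed

\section{Proof of Lemma~\ref{lem:stages}}

Put $\Lambda=\ln(2dB/\eps)$, so that $\ln(B/\delta_0)=O(\Lambda)$. Fix an integer $N$ and consider only the first $N$ stages, or all stages if there are fewer. Let $R$ be their number. Let $N_+$, $N_-$ and $N_0$ count the outcomes \textsc{up}, \textsc{down} and \textsc{same} among them. Then $R\le N_++N_-+N_0+1$. We first prove three estimates that hold for every realization.

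\emph{The outcomes \textsc{up}.} The number $\delta/B$ is always an integer power of two. The outcome \textsc{up} requires $\delta/2\le M_*-b\le3B$, and hence $\delta\le4B$. The outcome \textsc{down} requires $\delta>\delta_0$. Thus at all times
\begin{equation}\label{range}
\delta_0/2<\delta\le8B,\qquad b+\delta\le9B .
\end{equation}
The final value of $\delta$ is $2^{N_+-N_-}B$, so $N_+\le N_-+3$.

\emph{The outcomes \textsc{down}.} Call such an outcome \emph{false} if $S_*-b\ge3\delta$ in its stage, and let $N_f$ be the number of false outcomes. Consider
\[
\Theta=S_*-b+\delta/4 .
\]
Initially $\Theta\le13B/4$, and always $\Theta\ge\delta_0/8$. The outcome \textsc{up} decreases $\Theta$ by $\delta/4$, the outcome \textsc{down} decreases it by $\delta/8$, and \textsc{same} does not change it. If a \textsc{down} is not false, then $\Theta<13\delta/4$, so $\Theta$ is multiplied by at most $25/26$. Therefore $N_-\le N_f+O(\Lambda)$.

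\emph{The outcomes \textsc{same}.} Number the cuts added in these stages by $1,\dots,J$. We may assume $J\ge1$. Let $W_j$ be the volume of the localizer at whose center the $j$th cut is made. Just before that cut, $b\le M_*<b+\delta/2$. By \eqref{range} and Lemma~\ref{lem:model}(c),
\begin{equation}\label{W}
\Big(\frac{\delta_0}{20B}\Big)^dV\le W_j\le11^dV .
\end{equation}
Let $r$ be the number of outcomes \textsc{up} between cuts $j$ and $j+1$. Let $b$, $\delta$ and $M_*$ refer to the moment just before cut $j$.

If $r=0$, the level $b+\delta$ does not increase between the two cuts, and $W_{j+1}\le(1-1/e)W_j$ by Lemma~\ref{lem:model}(d). If $r\ge1$, the level at cut $j+1$ is at most
\[
b+\frac{(2^r-1)\delta}2+2^r\delta\le b+\frac32\,2^r\delta=:\tau' .
\]
New cuts only shrink the sets $P(\tau)$. So the localizer at cut $j+1$ lies in the set $P(\tau')$ of the model before cut $j$. Lemma~\ref{lem:model}(b) gives
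\[
W_{j+1}\le(3\cdot2^r)^dW_j\le6^{rd}W_j\le(1-1/e)\,8^{rd}W_j,
\]
where the last step uses $d\ge2$. Consequently $W_J\le(1-1/e)^{J-1}8^{dN_+}W_1$. Since $\ln8<5\ln\frac e{e-1}$, it follows from \eqref{W} that $J\le5dN_++O(d\Lambda)$. Each stage with the outcome \textsc{same} adds $d$ cuts, so $N_0\le5N_++O(\Lambda)$.

Together the three estimates give
\[
R\le7N_f+C\Lambda
\]
with an absolute constant $C$. Whether a stage is started is determined by the earlier stages, so Lemma~\ref{lem:key} gives $\E N_f\le\E R/16$. As $R\le N$, we conclude that $\E R\le\frac{16}9C\Lambda$. It remains to let $N\to\infty$. \qed

\section{Proof of Theorem~\ref{th:hetero}}

Put $W=\sum_i\sqrt{\kappa_i}$ and $\omega_i=\max\{\sqrt{\kappa_i},W/m\}$. Then $W/m\le\omega_i\le W$ and $\sum_i\omega_i\le2W$. Divide the blocks into classes $\{i:\omega\le\omega_i<2\omega\}$, where $\omega=2^jW/m$ and $0\le j\le\log_2m$. There are at most $\nu$ classes. Split the class with parameter $\omega$ into groups of size $\lceil W/(\nu\omega)\rceil$ and at most one smaller group.

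In a group of full size the numbers $\omega_i$ add up to at least $W/\nu$, so there are at most $2\nu$ such groups. Hence the number $q$ of all groups and their largest size $c$ satisfy
\[
q\le\min\{m,3\nu\},\qquad c\le1+m/\nu .
\]
If a group $G$ has $c_G\ge2$ elements, then $W/(\nu\omega)>1$ for its class. In that case $c_G\le2W/(\nu\omega)$, and so $c_G\sqrt{\kappa_G}\le4W/\nu$. Adding the groups with one element, we get
\[
K=\sum_Gc_G^2\kappa_G\le\frac{48W^2}\nu+\sum_i\kappa_i .
\]
Apply Algorithm~\ref{alg:main} to the groups. Now $d=n+q\le4\nu$, and therefore
\[
dqc\le16m\nu,\qquad dc\le4(m+\nu),\qquad \sqrt{dK}=O\Big(W+\big(\nu\textstyle\sum_i\kappa_i\big)^{1/2}\Big).
\]
The theorem follows from Lemmas~\ref{lem:stop} and~\ref{lem:stages} and Proposition~\ref{prop}. \qed

\section{Proof of Theorem~\ref{th:lower}}

Multiplying $S$, $B$ and $\eps$ by a common factor, we may assume $B=2\sum_i\kappa_i^2$. Put
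\[
\lambda_i=\ln\frac{\sqrt{\kappa_i}+1}{\sqrt{\kappa_i}-1}\le\frac4{\sqrt{\kappa_i}},\qquad
N_i=\Big\lceil\frac{\sqrt{\kappa_i}}{32}\ln\frac B\eps\Big\rceil .
\]
The hypotheses give $\sqrt{\kappa_i}\ln(B/\eps)\ge32$, so $N_i\le\frac1{16}\sqrt{\kappa_i}\ln(B/\eps)$. They also give $\sqrt{B/\eps}>16m\kappa^2\ge8B$. Hence
\begin{equation}\label{tail}
e^{-2\lambda_iN_i}\ge\sqrt{\eps/B}>8\eps .
\end{equation}

Let $Q_i$ be the ball of radius $\sqrt{\kappa_i}$ about the origin in $\R^D$. For each block choose, independently, a uniformly random orthonormal system $e_{i1},\dots,e_{iN_i}$. For $\eta\ge0$ and $y\in\R^D$ define
\[
H_i(y)=\frac12\|y\|^2+\frac{\kappa_i-1}8\sum_{j=1}^{N_i}\big(|\xi_{j-1}-\xi_j|-\eta\big)_+^2,
\qquad \xi_0=1,\quad\xi_j=\langle e_{ij},y\rangle .
\]
This function is $1$-strongly convex, has a $\kappa_i$-Lipschitz gradient, and satisfies $0\le H_i\le2\kappa_i^2$ on $Q_i$. Thus $S_i=-H_i$ satisfies Assumption~\ref{ass}. The gap of a pair $(x,y)$ equals $\sum_i(H_i(y_i)-\min H_i)$. The unconstrained minimizer of $H_i$ lies in $Q_i$, because $H_i(0)\le\kappa_i/8$.

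For $\eta=0$ the minimizer is determined by the equations
\[
\xi_j+\tfrac{\kappa_i-1}4(2\xi_j-\xi_{j-1}-\xi_{j+1})=0\quad(1\le j\le N_i),\qquad\xi_{N_i+1}:=\xi_{N_i}.
\]
Their solution is
\[
\xi_j=\frac{\cosh\big(\lambda_i(N_i+\frac12-j)\big)}{\cosh\big(\lambda_i(N_i+\frac12)\big)}\ge e^{-\lambda_ij}.
\]
The coordinates of the minimizer depend continuously on $\eta$ and do not depend on $D$. Fix $\eta>0$ so small that, for all $i$, the minimizer has $\xi_{N_i}\ge\frac34e^{-\lambda_iN_i}$ and $\eta\le\frac12e^{-\lambda_iN_i}$. By strong convexity and \eqref{tail},
\begin{equation}\label{bad}
|\langle e_{iN_i},y\rangle|<\eta/2\quad\Longrightarrow\quad H_i(y)-\min H_i\ge\tfrac18e^{-2\lambda_iN_i}>\eps .
\end{equation}

Consider a modified oracle that answers the $j$th $y$-call to block $i$ using only the first $j$ terms of the sum in $H_i$. The $x$-calls return zero. Regard the $i$th block of the output as one more query to block $i$. With this oracle, the existence and position of the $j$th query to block $i$ depend only on the randomness of the method, the vectors of the other blocks, and $e_{i1},\dots,e_{i,j-1}$. Given these, each $e_{il}$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $D-N_i$. By Chebyshev's inequality, its inner product with the query has absolute value at least $\eta/2$ with probability at most $4\kappa_i/(\eta^2(D-N_i))$.

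There are finitely many triples $(i,j,l)$ with $j\le l\le N_i$. So, for large $D$, with probability at least $5/6$ all these inner products are smaller than $\eta/2$ in absolute value. On this event the omitted terms vanish near each query, and the modified and true oracles give the same answers. By \eqref{bad}, on this event the output can be an $\eps$-solution only if every block $i$ has received at least $N_i$ $y$-calls.

Thus, with probability at least $2/3-1/6=1/2$, the method makes at least $\sum_iN_i$ $y$-calls. The expected number of calls, averaged over the random problem, is at least $\frac12\sum_iN_i$. The same bound therefore holds for some fixed problem. \qed

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.
\end{thebibliography}

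\end{document}
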